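\documentclass{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\cn}{\mathcal N}
\newcommand{\ck}{\mathcal K}
\newcommand{\cz}{\preccurlyeq_{\mathrm{Cz}}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exple}[theo]{Example}

\title[Convexity of the Gaussian Csisz\'ar order]{Convexity of the Csisz\'ar order for Gaussian vectors, and its characterization in rank two}
\author{Claude}
\date{Autonomous unpublished manuscript}

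\begin{document}

\begin{abstract}
An input $X$ is below an input $X'$ in the Csisz\'ar order with respect to an output $Y$ when every $f$-divergence index of dependence is at most as large for $(X,Y)$ as for $(X',Y)$. We study this order for jointly Gaussian inputs and outputs. We prove that, for fixed marginals and for every dimension, level and sample size, the power of the Neyman--Pearson test of independence is a quasi-convex function of the cross-covariance matrix. Hence the correlation matrices of the Gaussian inputs dominated by a given one form a convex set. When the given input has finite mutual information with the output, this set is determined, up to a dilation by $40$ in every dimension, by two numbers: the maximal correlation and the mutual information. When both correlation matrices have rank at most two, we characterize the order exactly: apart from elementary conditions, it reduces to one inequality between two explicit integrals. This answers two questions of Butucea, Delmas, Dutfoy and Schoonaert.
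\end{abstract}

\maketitle

\section{Introduction}

Sensitivity analysis ranks the inputs of a model by the strength of their relation with the output. The Csisz\'ar indices~\cite{daveiga,rahman} measure this strength by an $f$-divergence between the joint distribution and the product of the marginals. The ranking may change with $f$. Butucea, Delmas, Dutfoy and Schoonaert~\cite{bdds} therefore introduced the Csisz\'ar order, which keeps only the comparisons on which all the indices agree.

The Gaussian model is the first one in which to understand this order. There the indices are non-decreasing functions of the canonical correlations~\cite{ali,bdds}, so the order is total when the output is real. For vector inputs and outputs it is not total, and the sufficient condition of~\cite{bdds} asks, outside singular cases, that the canonical correlations be ordered one by one. Two questions are left open in~\cite[Section~3.3]{bdds}. The first is to characterize the order analytically when the output is two-dimensional. The second is whether the inputs dominated by a given one form a convex set, as they do in the Bernoulli model. The next example shows that the second question depends on the coordinates.

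\begin{exple}[Two ways of averaging]\label{ex:average}
Consider two Gaussian inputs whose correlation matrices with $Y\in\R^2$ are $\diag(r,0)$ and $\diag(0,r)$. They have the same indices. Averaging the squared correlations, which are the coordinates used in~\cite{bdds}, gives $\diag(r/\sqrt2,r/\sqrt2)$. For small $r>0$, this matrix has a smaller mutual information but a larger total variation index, see the proof of~\cite[Lemma~3.17]{bdds}. Averaging the matrices gives $\diag(r/2,r/2)$. The canonical correlations are again not ordered one by one, but we shall see that now no index increases.
\end{exple}

This leads to the following question.

\medskip
\textbf{Which Gaussian inputs are less informative than a given one for all Csisz\'ar indices, and what is the shape of the set that they form?}
\medskip

We show that this set is convex in the correlation matrix, in every dimension. We then compute it up to a universal factor in every dimension, and exactly in rank two. The convexity does not follow from the joint convexity of $f$-divergences, because the Gaussian distribution with an averaged covariance is not a mixture of the original ones. We deduce it from a stronger statement on optimal tests of independence.

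Anderson and Das Gupta~\cite{anderson} proved that the power of a class of invariant tests of independence increases with each canonical correlation. Eaton and Perlman~\cite{eaton} obtained the Schur-convexity of the power of some invariant tests, in a problem where the mean varies and the covariance does not. Individual Gaussian indices have been computed~\cite{dekeyser} or estimated up to constants~\cite{devroye}, and the distribution of the log-likelihood ratio is studied in~\cite{pinsker,huffmann}. To our knowledge, the quasi-convexity of the optimal power in the cross-covariance is new.

\subsection{Definitions}

For a convex function $f$ on $\R_+$ with $f(1)=0$, taken in the class $\mathbb F$ of~\cite[Section~1.1]{bdds}, the Csisz\'ar index is:
\[
S_f(X,Y)=D_f(P_{(X,Y)}\,\Vert\,P_X\otimes P_Y).
\]
When $P\ll Q$, we have $D_f(P\Vert Q)=\int f(\rd P/\rd Q)\,\rd Q$. One writes $X\cz X'$ with respect to (w.r.t.) $Y$ if $S_f(X,Y)\le S_f(X',Y)$ for all $f\in\mathbb F$.

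Let $(X,Y)\in\R^m\times\R^n$ be a Gaussian vector. After restricting $X$ and $Y$ to their supports, we may assume that their covariance matrices $\Sigma_X$ and $\Sigma_Y$ are invertible. The correlation matrix
\[
C=\Sigma_X^{-1/2}\,\Cov(X,Y)\,\Sigma_Y^{-1/2}
\]
ranges over the $m\times n$ matrices with operator norm $\|C\|\le1$. For fixed marginals, it is a linear function of the cross-covariance. Its singular values $\rho=\rho(C)\in[0,1]^d$, with $d=\min(m,n)$, are the canonical correlations. The maximal correlation and the mutual information are:
\[
\|\rho\|_\infty=\max_i\rho_i
\quad\text{and}\quad
I(\rho)=\sum_{i=1}^d\iota(\rho_i),
\quad\text{where}\quad \iota(x)=-\tfrac12\log(1-x^2).
\]
The indices depend only on the non-zero entries of $\rho$, up to permutation~\cite[Theorem~3.6]{bdds}. We may thus write $\rho\cz\rho'$ for $X\cz X'$ w.r.t.\ $Y$, even when $\rho$ and $\rho'$ have different lengths.

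\begin{defi}[Gaussian lower Csisz\'ar set]
Given $m$, $n$ and a vector $\rho'$ of canonical correlations, we set:
\[
\ck(\rho')=\{C\in\R^{m\times n}\,\colon\,\|C\|\le1\text{ and }\rho(C)\cz\rho'\}.
\]
\end{defi}

For $\alpha\in(0,1)$, let $\beta_\alpha(C)=\beta_\alpha(\rho)$ be the largest power of a test of level $\alpha$ of $P_X\otimes P_Y$ against $P_{(X,Y)}$. A function is quasi-convex if its sublevel sets are convex.

\subsection{Content and structure of the paper}

Section~\ref{sec:tests} recalls the link between the Csisz\'ar order and tests. Section~\ref{sec:convex} contains the main result, Theorem~\ref{thm:convex}, and the convexity of $\ck(\rho')$. In Section~\ref{sec:two}, we compare $\ck(\rho')$ with the set defined by the maximal correlation and the mutual information. Section~\ref{sec:rank2} characterizes the order in rank two. The proofs are in the appendices. The first of them establishes a correlation inequality for Gaussian squares on which the main result depends.

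\section{Csisz\'ar order and tests of independence}\label{sec:tests}

Assume that $\|\rho\|_\infty<1$. After a linear change of variables, and after dropping the coordinates on which they agree, the distributions $P_{(X,Y)}$ and $P_X\otimes P_Y$ become:
\[
P=\cn\big(0,\diag(1+\rho_1,1-\rho_1,\dots,1+\rho_d,1-\rho_d)\big)
\quad\text{and}\quad Q=\cn(0,\mathrm I_{2d}).
\]
Let $L=\log(\rd P/\rd Q)$. Under $P$, we have Pinsker's representation~\cite{pinsker,huffmann}:
\begin{equation}\label{eq:pinsker}
L=I(\rho)+\sum_{i=1}^d\rho_i\,(U_{i,+}-U_{i,-})=I(\rho)+\sum_{i=1}^d\rho_iZ_iZ_i'.
\end{equation}
Here the $Z_i$ and $Z_i'$ are independent standard Gaussian variables, and the $U_{i,\pm}=(Z_i\pm Z_i')^2/4$ are independent Gamma variables with shape $1/2$ and rate $1$. For $d=2$, writing $(Z_1,Z_2)$ in polar coordinates gives:
\begin{equation}\label{eq:polar}
L\stackrel{\mathcal L}{=}I(\rho)+b_\rho(\phi)\,\Lambda,
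\quad\text{with}\quad b_\rho(\phi)=\sqrt{\rho_1^2\cos^2\phi+\rho_2^2\sin^2\phi},
\end{equation}
where $\phi$ is uniform on $[0,\pi/2]$ and $\Lambda$ is independent of $\phi$ with density $e^{-|x|}/2$.

For $t\in\R$, the hockey-stick divergence is:
\[
H(\rho,t)=\E_Q\big[(e^L-e^t)_+\big]=\E_P\big[(1-e^{t-L})_+\big].
\]
The Neyman--Pearson lemma gives:
\begin{equation}\label{eq:NP}
\beta_\alpha(\rho)=\inf_{t\in\R}\big(H(\rho,t)+\alpha e^t\big)
\quad\text{and}\quad
H(\rho,t)=\sup_{\alpha\in(0,1)}\big(\beta_\alpha(\rho)-\alpha e^t\big).
\end{equation}
Combining this with~\cite[Proposition~2.1 and Lemma~B.2]{bdds}, we get Blackwell's criterion~\cite{blackwell}. If $\|\rho\|_\infty<1$ and $\|\rho'\|_\infty<1$, then:
\begin{equation}\label{eq:blackwell}
\rho\cz\rho'
\iff H(\rho,t)\le H(\rho',t)\ \text{ for all $t$}
\iff \beta_\alpha(\rho)\le\beta_\alpha(\rho')\ \text{ for all $\alpha$}.
\end{equation}
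The functions $H(\cdot,t)$ and $\beta_\alpha$ are symmetric and coordinate-wise non-decreasing~\cite[Proposition~3.5]{bdds}. They are continuous on $[0,1)^d$, since $P$ depends continuously on $\rho$ in total variation. If $\|\rho\|_\infty=1$, the two distributions are singular, so $\beta_\alpha(\rho)=1$ and all the indices are maximal.

For $s>0$, the index associated with $f(x)=x^{1+s}-1$ is $\E_P[e^{sL}]-1$. For $\|\rho\|_\infty<1$, it is finite exactly when $s\|\rho\|_\infty<1$. As the mutual information is also an index, we get the following necessary conditions, which are used in~\cite{bdds} for $d=2$:
\begin{equation}\label{eq:necessary}
\rho\cz\rho'\quad\Longrightarrow\quad \|\rho\|_\infty\le\|\rho'\|_\infty\ \text{ and }\ I(\rho)\le I(\rho').
\end{equation}

\section{Convexity of the lower Csisz\'ar sets}\label{sec:convex}

The results of this section are proved in Section~\ref{app:convex}. Powers of vectors are taken coordinate-wise.

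\begin{theo}[Quasi-convexity of the optimal power]\label{thm:convex}
Let $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item For all $m\times n$ matrices $C_0$ and $C_1$ with operator norm at most $1$, and all $\lambda\in[0,1]$, we have:
\[
\beta_\alpha\big((1-\lambda)C_0+\lambda C_1\big)\le\max\big(\beta_\alpha(C_0),\beta_\alpha(C_1)\big).
\]
The same holds for the optimal power based on any number of independent copies of $(X,Y)$.
\item Let $d\ge1$, $r\in(0,1)$ and $1\le p\le p_r$, where:
\[
p_r=\frac32-\frac{r}{1+r}\cdot
\]
Then the function $x\mapsto\beta_\alpha(x^{1/p})$ is quasi-convex on $[0,r^p]^d$.
\end{enumerate}
\end{theo}

By~\eqref{eq:NP}, every hockey-stick divergence is also quasi-convex in $C$. This includes the total variation index.

\begin{cor}[The Csisz\'ar order is a norm inequality]\label{cor:norm}
For all $m$, $n$ and $\rho'$, the set $\ck(\rho')$ is convex. If $\rho'\ne0$, it is the closed unit ball of a norm on $\R^{m\times n}$ which is invariant under left and right multiplication by orthogonal matrices. If $r=\|\rho'\|_\infty\in(0,1)$, then the set $\{\rho^p\,\colon\,\rho\in[0,1]^d,\ \rho\cz\rho'\}$ is convex for all $d\ge1$ and $p\in[1,p_r]$.
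\end{cor}

\begin{rem}[Ranking with an uncertain covariance]
Suppose that the Gaussian marginals are known, and that $\Cov(X,Y)$ is only known to lie in a polytope. Then $X\cz X'$ w.r.t.\ $Y$ holds on the whole polytope as soon as it holds at the vertices.
\end{rem}

The exponent $p_r$ tends to $3/2$ as $r$ tends to $0$. This limit is optimal.

\begin{prop}[No exponent larger than $3/2$]\label{prop:sharp}
For every $p>3/2$ and $r\in(0,1)$, there exists $\rho'\in(0,r)^2$ such that the set $\{\rho^p\,\colon\,\rho\in[0,1]^2,\ \rho\cz\rho'\}$ is not convex.
\end{prop}

The set $\mathcal C^-_{x'}$ of~\cite{bdds} corresponds to $p=2$. It is thus not convex in general, whereas its image under the coordinate-wise square root always is. The value $3/2$ comes from the comparison of the perimeter of an ellipse with the power means of its semi-axes, where it is known to be critical~\cite{barnard}. We do not know whether $p_r$ can be replaced by $3/2$ for every $r$ in Theorem~\ref{thm:convex}.

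\begin{rem}[On the proof of Theorem~\ref{thm:convex}]
Pr\'ekopa's theorem gives a convexity property in the log-variances $\log(1\pm\rho_i)$. This is not enough, because the concavity of $\log(1+\rho_i)$ adds a negative term to the Hessian. We compensate for this term in two steps. An exponential tilt improves Pr\'ekopa's inequality by a conditional variance (Lemma~\ref{lem:tilt}). A correlation inequality with constant $1/2$ (Proposition~\ref{prop:corr}) then bounds this variance from below, uniformly in the dimension. This constant is optimal, and it is exactly what the argument needs to reach all $r<1$.
\end{rem}

\section{Maximal correlation and mutual information}\label{sec:two}

Example~\ref{ex:average} shows that the two conditions in~\eqref{eq:necessary} are not sufficient. They become sufficient after a contraction which depends neither on the dimension nor on the strength of the dependence. The proof of the next result is given in Section~\ref{app:two}.

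\begin{theo}[Two numbers determine the order up to a universal factor]\label{thm:two}
Let $\rho$ and $\rho'$ be vectors of canonical correlations, of arbitrary lengths, with $\|\rho'\|_\infty<1$. We have:
\begin{equation}\label{eq:sufficient}
\|\rho\|_\infty\le\frac{\|\rho'\|_\infty}{40}\ \text{ and }\ I(\rho)\le\frac{I(\rho')}{660}
\quad\Longrightarrow\quad\rho\cz\rho'.
\end{equation}
In particular, with $\mathcal B(\rho')=\{C\in\R^{m\times n}\,\colon\,\|C\|\le\|\rho'\|_\infty\text{ and }I(\rho(C))\le I(\rho')\}$, we have:
\[
\tfrac1{40}\,\mathcal B(\rho')\subset\ck(\rho')\subset\mathcal B(\rho').
\]
\end{theo}

We have not optimized the constants.

\section{Characterization of the Csisz\'ar order in rank two}\label{sec:rank2}

In this section, both correlation matrices have rank at most two. This is always the case when $Y$ is two-dimensional. For $\rho=(\rho_1,\rho_2)\in[0,1)^2\setminus\{0\}$ and $t\ge I(\rho)$, we set, with $b_\rho$ from~\eqref{eq:polar}:
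\[
\Phi_\rho(t)=\frac2\pi\int_0^{\pi/2}e^{-(t-I(\rho))/b_\rho(\phi)}\,\rd\phi
\quad\text{and}\quad
\Psi_\rho(t)=\frac2\pi\int_0^{\pi/2}\frac{b_\rho(\phi)}{1+b_\rho(\phi)}\,e^{-(t-I(\rho))/b_\rho(\phi)}\,\rd\phi.
\]
The proof of the next result is given in Section~\ref{app:rank2}.

\begin{theo}[The Csisz\'ar order in rank two]\label{thm:rank2}
Let $1\ge\rho_1\ge\rho_2\ge0$ and $1>\rho_1'\ge\rho_2'\ge0$. Consider the condition:
\begin{equation}\label{eq:nested}
\rho_2'<\rho_2\le\rho_1<\rho_1'\quad\text{and}\quad I(\rho)<I(\rho').
\end{equation}
\begin{enumerate}[(i)]
\item If~\eqref{eq:nested} fails, then $\rho\cz\rho'$ if and only if $\rho_1\le\rho_1'$ and $\rho_2\le\rho_2'$.
\item If~\eqref{eq:nested} holds, then the equation $\Phi_\rho(t)=\Phi_{\rho'}(t)$ has at most two roots in $(I(\rho'),\infty)$. If it has none, then $\rho\cz\rho'$. Otherwise, with $t_*$ its smallest root, we have:
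\[
\rho\cz\rho'\quad\iff\quad\Psi_\rho(t_*)\le\Psi_{\rho'}(t_*).
\]
\end{enumerate}
\end{theo}

The excluded case $\rho_1'=1$ is trivial, as $\rho'$ is then maximal. Since $\rho$ and $\rho'$ may be exchanged, the theorem determines both the upper and the lower Csisz\'ar sets. In particular, it decides the regions left undetermined in~\cite[Figure~1]{bdds}.

\appendix

\section{A correlation inequality for Gaussian squares}\label{app:corr}

Let $d\ge2$, $\rho_1,\dots,\rho_d>0$ and $u\in\R$. With $Z_1,\dots,Z_d$ independent standard Gaussian variables, we set:
\begin{equation}\label{eq:Vq}
V=\sum_{i=1}^d\rho_i^2Z_i^2,\qquad q_i=\frac{\rho_i^2Z_i^2}{V},\qquad
\nu(v)=\frac{e^{-u^2/(2v)}}{\sqrt{2\pi v}}\quad\text{and}\quad\psi(v)=v\,\nu(v).
\end{equation}
The function $\psi$ is log-concave on $(0,\infty)$, and $v\nu'(v)/\nu(v)$ is non-increasing. Let $\E_\psi$ be the expectation under the probability measure with density $\psi(V)/\E[\psi(V)]$.

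\begin{prop}[Correlation inequality]\label{prop:corr}
For $i\ne j$, we have $\E_\psi[q_iq_j]\ge\frac12\,\E_\psi[q_i]\,\E_\psi[q_j]$.
\end{prop}

Equality holds when $d=2$ and $\rho_1=\rho_2$, since $q_1$ then has the arcsine distribution. The proof uses three lemmas.

\begin{lem}[A one-dimensional inequality]\label{lem:1d}
Let $J\subset(0,1)$ be an interval and $k$ a positive convex function on $J$. Suppose that $z$ is a random variable with density $\varphi(z)=1/(k(z)\sqrt{z(1-z)})$ on $J$. Then $\E[z(1-z)]\ge\frac12\,\E[z]\,\E[1-z]$.
\end{lem}

\begin{proof}
Set $c=\E[z]$, $\ell(z)=(1-c)^2z+c^2(1-z)$ and, on $(0,1)$:
\[
\varphi_*(z)=\frac{c(1-c)}{\pi\,\ell(z)\sqrt{z(1-z)}}\cdot
\]
The substitution $z=\sin^2\phi$ shows that $\varphi_*$ is a probability density. Moreover, $\ell\varphi_*$ is $c(1-c)$ times the arcsine density. Integrating it against $1$ and $z$ gives:
\[
\int z\,\varphi_*=c\quad\text{and}\quad\int z(1-z)\,\varphi_*=\frac{c(1-c)}2\cdot
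\]
(For $c=1/2$, these are the moments of the arcsine distribution.)

The set $\{\varphi>\varphi_*\}$ is the part of $J$ where the convex function $k$ is below an affine function, so it is an interval. If it is empty, then $\varphi=\varphi_*$ a.e. Otherwise, let $z_1\le z_2$ be its endpoints. We have $\int(z-z_1)(z_2-z)(\varphi-\varphi_*)\ge0$. Since $\varphi$ and $\varphi_*$ have the same mass and the same mean, this reads $\int z(1-z)(\varphi-\varphi_*)\ge0$.
\end{proof}

Fix $0<\lambda_1\le\lambda_2$. For $v\ge0$, let $\E^v$ be the expectation for the probability density on $(0,\infty)^2$ proportional to:
\[
(xy)^{-1/2}F(x,y),\quad\text{with}\quad F(x,y)=e^{-\lambda_1x-\lambda_2y}\,\psi(x+y+v).
\]
In the next two lemmas, we write $T=x+y$, $V=T+v$, $q_1=x/V$ and $q_2=y/V$.

\begin{lem}[The inequality with a fixed remainder]\label{lem:fixed}
For $v\ge0$, we have $\E^v[q_1q_2]\ge\frac12\,\E^v[q_1]\,\E^v[q_2]$.
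\end{lem}

\begin{proof}
We use the localization theorem of Kannan, Lov\'asz and Simonovits~\cite[Theorem~2.7]{kls}. Let $f_1,\dots,f_4$ be nonnegative continuous functions on $\R^2$. Suppose that
\begin{equation}\label{eq:four}
\int f_1\,\rd\mu\int f_2\,\rd\mu\le\int f_3\,\rd\mu\int f_4\,\rd\mu
\end{equation}
whenever $\mu$ is carried by a segment and has a log-affine density on it. The theorem states that~\eqref{eq:four} then holds whenever $\mu$ has a compactly supported log-concave density on $\R^2$.

Let $\chi$ be a continuous log-concave function with compact support in $(0,\infty)^2$, and take:
\[
(f_1,f_2,f_3,f_4)=\chi\,(xy)^{-1/2}\,(q_1,\,q_2,\,2,\,q_1q_2).
\]
The function $F$ is log-concave, and we may let $\chi$ increase to $1$. So it is enough to prove the inequality of the lemma on a segment of $(0,\infty)^2$, for a probability density proportional to $(xy)^{-1/2}\kappa(s)$. Here $s$ is an affine parameter which vanishes at some point of the segment, and $\kappa$ is positive and log-concave.

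On the segment, $x$, $y$ and $V$ are positive affine functions of $s$. The variable $\sigma=s/V$ is increasing, with $\rd\sigma/\rd s=V(0)/V^2$. Any affine function of $s$, once divided by $V$, is an affine function of $\sigma$. In particular, $q_1$ and $q_2$ are affine in $\sigma$.

If the product of their slopes is nonnegative, then so is their covariance, and we are done. Otherwise, $q_1=c_1z$ and $q_2=c_2(1-z)$ for some constants $c_1,c_2>0$ and an affine function $z$ of $\sigma$ with values in $(0,1)$. Since $xy=V^2q_1q_2$, the density of $z$ is proportional to $V\kappa/\sqrt{z(1-z)}$. The function $1/\kappa$ is convex in $s$, hence a supremum of affine functions of $s$. So $1/(V\kappa)$ is a supremum of affine functions of $z$, and Lemma~\ref{lem:1d} applies.
\end{proof}

\begin{lem}[Monotonicity in the remainder]\label{lem:mono}
The functions $G_1(v)=\E^v[q_1]$ and $G_2(v)=\E^v[q_1q_2]/\E^v[q_1]$ are non-increasing on $(0,\infty)$.
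\end{lem}

\begin{proof}
Set $\delta=\lambda_2-\lambda_1\ge0$. We use repeatedly that a monotone likelihood ratio implies the stochastic order.

\smallskip
\textbf{The function $G_1$.} Given $T$, the ratio $x/T$ has density proportional to $e^{\delta Tz}/\sqrt{z(1-z)}$ on $(0,1)$. Its mean $\bar z(T)$ is non-decreasing and does not depend on $v$. As $\psi$ is log-concave, the distribution of $T$ under $\E^v$ is stochastically non-increasing in $v$. The function $\bar z(T)\,T/(T+v)$ is non-decreasing in $T$ and non-increasing in $v$. Its expectation $G_1(v)$ is therefore non-increasing.

\smallskip
\textbf{The function $G_2$.} The number $G_2(v)$ is the mean of $y/V$ for the density proportional to $x^{1/2}y^{-1/2}e^{-\lambda_1x-\lambda_2y}\nu(V)$. For this density, let $\bar y(T)$ be the conditional mean of $y$ given $T$. The conditional density of $y$ is proportional to $(T-y)_+^{1/2}y^{-1/2}e^{-\delta y}$, and that of $y/T$ to $(1-z)^{1/2}z^{-1/2}e^{-\delta Tz}$. Hence:
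\begin{equation}\label{eq:ybar}
\bar y(T)\text{ is non-decreasing},\qquad \bar y(T)/T\text{ is non-increasing},\qquad \delta\,\bar y(T)\le1/2.
\end{equation}
For $\delta>0$, the last bound follows by comparison with the Gamma distribution with shape $1/2$ and rate $\delta$.

The density of $T$ is proportional to $\gamma(T)\,\nu(T+v)$, where:
\[
\gamma(T)=Te^{-\lambda_1T}\int_0^1(1-z)^{1/2}z^{-1/2}e^{-\delta Tz}\,\rd z
\quad\text{and}\quad
\frac{T\gamma'(T)}{\gamma(T)}=1-\lambda_1T-\delta\,\bar y(T).
\]
By~\eqref{eq:ybar}, both $\gamma'/\gamma$ and $T\gamma'/\gamma$ are non-increasing. This has two consequences.
\begin{itemize}
\item The variable $V$ has density proportional to $\gamma(V-v)\nu(V)$ on $(v,\infty)$. As $\gamma$ is log-concave, $V$ is stochastically non-decreasing in $v$.
\item The variable $T/v$ has density proportional to $\gamma(vz)\,\nu(v(1+z))$. The logarithmic derivative of this expression in $v$ is non-increasing in $z$. So $T/v$ is stochastically non-increasing in $v$.
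\end{itemize}

Realize $T$, for all $v$ at once, as its quantile function evaluated at a single uniform variable. Then $V$ is non-decreasing in $v$, and $R=T/V$ is non-increasing in $v$. By~\eqref{eq:ybar}, the quantity $\bar y(RV)/V$ is non-decreasing in $R$ and non-increasing in $V$. Its expectation $G_2(v)$ is therefore non-increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
We may assume that $(i,j)=(1,2)$ and $\rho_1\ge\rho_2$. Set $\lambda_1=1/(2\rho_1^2)$, $\lambda_2=1/(2\rho_2^2)$ and $V_0=\sum_{k\ge3}\rho_k^2Z_k^2$. Under $\E_\psi$, the conditional distribution of $(\rho_1^2Z_1^2,\rho_2^2Z_2^2)$ given $V_0=v$ is the one defining $\E^v$. For $d=2$, the result is Lemma~\ref{lem:fixed} with $v=0$. For $d\ge3$, Lemma~\ref{lem:mono} and Chebyshev's association inequality, followed by Lemma~\ref{lem:fixed}, give:
\[
\E_\psi[q_1q_2]=\E_\psi[G_1(V_0)G_2(V_0)]\ge\E_\psi[G_1(V_0)]\,\E_\psi[G_2(V_0)]\ge\tfrac12\,\E_\psi[q_1]\,\E_\psi[q_2].\qedhere
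\]
\end{proof}

\section{Proofs of the results in Section~\ref{sec:convex}}\label{app:convex}

\subsection{Derivatives in the log-variances}

We first work in a larger family. Let $k\ge4$, and let $\Theta$ be the open set of $\theta\in\R^k$ whose coordinates are non-zero and not all of the same sign. Set $P_\theta=\cn(0,\diag(e^{\theta_j}))$, $Q=\cn(0,\mathrm I_k)$ and $a_j=e^{\theta_j}-1$. We define $L$, $H(\theta,t)$ and $\beta_\alpha(\theta)$ as in Section~\ref{sec:tests}, and we take expectations under $P_\theta$.

If $z\in\R^k$ denotes the observation, the variables $U_j=e^{-\theta_j}z_j^2/2$ are independent Gamma variables with shape $1/2$ and rate $1$. We have:
\[
L=\sum_j\Big(a_jU_j-\frac{\theta_j}2\Big)
\quad\text{and}\quad
M(s)=\E[e^{sL}]=\prod_j\frac{e^{-s\theta_j/2}}{\sqrt{1-sa_j}}\cdot
\]
For $\theta\in\Theta$, on a vertical line with a small positive real part, we have $M(s)=O(|s|^{-2})$ locally uniformly in $\theta$. By Fourier inversion, $L$ has a continuous density $g$. It is positive on $\R$, because the $a_j$ take both signs.

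In the same way, for a polynomial $D$ in the $U_j$, the conditional expectation $\E_t[D]=\E[D\mid L=t]$ has a version which is continuous in $t$. We use this version, and write $\Cov_t$ and $\Var_t$ accordingly. For $a\in\R$, let $g_a$ be the density of $L+a\mathsf E$, where $\mathsf E$ is an independent standard exponential variable. Densities are evaluated at $t$ when no argument is shown.

For a direction $w\in\R^k$, let $\partial_w$ be the derivative in $\theta$ along $w$, and set:
\[
A=\sum_jw_j\big(U_j-\tfrac12\big)\quad\text{and}\quad B=\sum_jw_j\big(e^{\theta_j}U_j-\tfrac12\big).
\]

\begin{lem}[Derivatives of $H$ and $\beta_\alpha$]\label{lem:deriv}
The function $H$ is of class $C^2$ on $\Theta\times\R$. We have $\partial_tH=-e^tQ(L>t)$, $\partial_t^2H=g+\partial_tH$ and:
\begin{equation}\label{eq:deriv}
\partial_wH=g\,\E_t[B-A]=\frac12\sum_jw_ja_j\,g_{a_j},\qquad
\partial_t\partial_wH=-g\,\E_t[A],\qquad
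\partial_w^2H=g\,\E_t[AB].
\end{equation}
The function $\beta_\alpha$ is of class $C^2$ on $\Theta$. With $t$ defined by $Q(L>t)=\alpha$, we have:
\begin{equation}\label{eq:derivbeta}
\partial_w\beta_\alpha=\partial_wH\quad\text{and}\quad
\partial_w^2\beta_\alpha=g\,\big(\E_t[AB]-\E_t[A]^2\big).
\end{equation}
\end{lem}

\begin{proof}
Fubini's theorem gives $\int e^{st}H(\theta,t)\,\rd t=M(s)/(s(1+s))$. Set:
\[
K=\sum_j\frac{w_ja_j}{2(1-sa_j)}\quad\text{and}\quad
K_2=\partial_wK=\sum_j\frac{w_j^2e^{\theta_j}}{2(1-sa_j)^2}\cdot
\]
Then $\partial_wM=s(1+s)KM$. So the transforms of $\partial_wH$, $\partial_t\partial_wH$ and $\partial_w^2H$ are, respectively:
\[
KM,\qquad-sKM\qquad\text{and}\qquad\big(s(1+s)K^2+K_2\big)M.
\]
The transforms of all the derivatives of order at most two are $O(|s|^{-2})$, locally uniformly in $\theta$. This justifies differentiating the inversion formula.

After tilting by $e^{sL}$, the variables $U_j$ remain independent, with mean $1/(2(1-sa_j))$ and variance $1/(2(1-sa_j)^2)$. Therefore:
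\[
\E[Ae^{sL}]=sKM,\qquad\E[Be^{sL}]=(1+s)KM,\qquad\E[ABe^{sL}]=\big(s(1+s)K^2+K_2\big)M.
\]
As the transform of $g_a$ is $M/(1-sa)$, we get~\eqref{eq:deriv}. The derivatives in $t$ are immediate.

The infimum in~\eqref{eq:NP} is attained at the unique $t$ such that $Q(L>t)=\alpha$. At this point, the second derivative in $t$ of $H+\alpha e^t$ is $g>0$. The implicit function theorem gives $\partial_w\beta_\alpha=\partial_wH$ and $\partial_w^2\beta_\alpha=\partial_w^2H-(\partial_t\partial_wH)^2/g$.
\end{proof}

\begin{lem}[An improvement of Pr\'ekopa's inequality]\label{lem:tilt}
Let $\theta\in\Theta$, $t\in\R$ and $w\in\R^k$ be such that $\E_t[B-A]=0$. Then:
\[
\Cov_t(A,B)\ge\frac{\Var_t(B)}{1+\max_ja_j}\cdot
\]
\end{lem}

\begin{proof}
We first show that $\Cov_t(A,B)\ge0$. We pass to logarithmic coordinates, as is done for unconditional measures in~\cite{cfm}. In the variables $y_j=\log(z_j^2/2)$, the distribution $Q$ has the log-concave density $\varphi(y)=\prod_j\pi^{-1/2}\exp(y_j/2-e^{y_j})$, and $P_\theta$ has the density $\varphi(y-\theta)$. Since $L$ is a function of $y$, we have:
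\[
1-H(\theta,t)=\int_{\R^k}\min\big(\varphi(y-\theta),\,e^t\varphi(y)\big)\,\rd y.
\]
The integrand is log-concave in $(y,\theta,t)$. Marginals of log-concave functions are log-concave~\cite{prekopa}, so $1-H$ is log-concave.

Set $c=\E_t[A]=\E_t[B]$, $\kappa=e^tQ(L>t)$ and $F(\varepsilon)=1-H(\theta+\varepsilon w,t+\varepsilon c)$. By Lemma~\ref{lem:deriv}:
\[
F(0)=P_\theta(L\le t)+\kappa,\qquad F'(0)=c\kappa,\qquad F''(0)=c^2\kappa-g\,\Cov_t(A,B).
\]
Log-concavity gives $F''(0)\le F'(0)^2/F(0)\le c^2\kappa$, that is, $\Cov_t(A,B)\ge0$.

Now let $0<s<1/\max_ja_j$. The probability measure proportional to $e^{sL}P_\theta$ is $P_{\tilde\theta}$, where $e^{\tilde\theta_j}=e^{\theta_j}/(1-sa_j)$. Each $\tilde\theta_j$ has the sign of $\theta_j$, so $\tilde\theta\in\Theta$. The new log-likelihood ratio is $(1+s)L-\log M(s)$, and the conditional distributions of $z$ given $L$ are unchanged.

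As functions of $z$, the variable $B$ is unchanged, while $A$ becomes $\tilde A=(1+s)A-sB$. We still have $\E_t[B-\tilde A]=0$. The first part, applied at $\tilde\theta$, gives $\Cov_t(\tilde A,B)\ge0$, that is:
\[
\Cov_t(A,B)\ge\frac{s}{1+s}\,\Var_t(B).
\]
It remains to let $s$ increase to $1/\max_ja_j$.
\end{proof}

\subsection{The Hessian in the canonical correlations}

Let $d\ge2$ and $\rho\in(0,1)^d$. We take $k=2d$ and $\theta_{i,\pm}=\log(1\pm\rho_i)$, so that $\theta\in\Theta$ and $a_{i,\pm}=\pm\rho_i$. We set:
\[
h_i=\frac{g_{\rho_i}+g_{-\rho_i}}2\quad\text{and}\quad\omega_i=\rho_i^2h_i.
\]

\begin{lem}[A lower bound on the conditional variance]\label{lem:var}
Let $t\in\R$ and $\xi\in\R^d$. With $D=\sum_i\xi_i\rho_i(U_{i,+}-U_{i,-})$ and $\tau=\sum_i\omega_i\xi_i/\sum_i\omega_i$, we have:
\[
g\,\Var_t(D)\ge\frac12\sum_i\omega_i(\xi_i-\tau)^2.
\]
\end{lem}

\begin{proof}
We use~\eqref{eq:pinsker} and the notation~\eqref{eq:Vq}, with $u=t-I(\rho)$. Given $Z=(Z_1,\dots,Z_d)$, the pair $(L,D)$ is Gaussian. The conditional density of $L$ at $t$ is $\nu(V)$, and:
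\[
\Var(D\mid Z,L)=V\Big(\sum_iq_i\xi_i^2-\Big(\sum_iq_i\xi_i\Big)^2\Big)=V\sum_{i<j}q_iq_j(\xi_i-\xi_j)^2.
\]
We also have $\E[Z_i^2\nu(V)]=h_i$, since both sides, as functions of $t$, have the transform $M(s)/(1-s^2\rho_i^2)$. Thus $\E[\psi(V)q_i]=\omega_i$ and $\E[\psi(V)]=\sum_i\omega_i$. The law of total variance and Proposition~\ref{prop:corr} give, for a.e.\ $t$:
\[
g\,\Var_t(D)\ge\sum_{i<j}\E[\psi(V)q_iq_j]\,(\xi_i-\xi_j)^2
\ge\frac12\sum_{i<j}\frac{\omega_i\omega_j}{\sum_l\omega_l}(\xi_i-\xi_j)^2
=\frac12\sum_i\omega_i(\xi_i-\tau)^2.
\]
The first and last terms are continuous in $t$, so the inequality holds for all $t$.
\end{proof}

\begin{prop}[Curvature of the level sets]\label{prop:hess}
Let $d\ge2$, $\rho\in(0,1)^d$ and $r_0=\|\rho\|_\infty$. The derivatives $\partial_i\beta_\alpha=\partial\beta_\alpha/\partial\rho_i$ are positive. If $v\in\R^d$ satisfies $\sum_iv_i\,\partial_i\beta_\alpha=0$, then:
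\[
\sum_{i,j}v_iv_j\,\partial_i\partial_j\beta_\alpha\ \ge\ \frac{1-r_0}{2(1+r_0)}\sum_i\frac{v_i^2}{\rho_i}\,\partial_i\beta_\alpha.
\]
\end{prop}

\begin{proof}
Let $t$ be given by $Q(L>t)=\alpha$. Define $\eta_i\in[-1,1]$ by $g_{\pm\rho_i}=h_i(1\pm\eta_i)$, and set:
\[
\zeta_i=\frac{1-\rho_i\eta_i}{1-\rho_i^2}\quad\text{and}\quad
e_i=\frac{\rho_i\big(\eta_i(1+\rho_i^2)-2\rho_i\big)}{(1-\rho_i^2)^2}\cdot
\]
A direct computation gives:
\begin{equation}\label{eq:zeta}
\zeta_i\ge\frac1{1+r_0}\quad\text{and}\quad
\zeta_i(1-\zeta_i)-e_i=\frac{\rho_i^2(1-\eta_i^2)}{(1-\rho_i^2)^2}\ge0.
\end{equation}
By Lemma~\ref{lem:deriv} and the chain rule, we have:
\begin{equation}\label{eq:grad}
\partial_i\beta_\alpha=\partial_iH=\frac{\rho_i}2\Big(\frac{g_{\rho_i}}{1+\rho_i}+\frac{g_{-\rho_i}}{1-\rho_i}\Big)=\rho_ih_i\zeta_i>0.
\end{equation}

Along the line $\rho+\varepsilon v$, the coordinate $\theta_{i,\pm}$ has first derivative $w_{i,\pm}=\pm v_i/(1\pm\rho_i)$ and second derivative $-w_{i,\pm}^2$. Set $\xi_i=v_i/\rho_i$. The assumption on $v$ means that $\E_t[B-A]=0$, and also that $\sum_i\omega_i\zeta_i\xi_i=0$. Let $\mathcal Q$ be the left-hand side in the statement. By~\eqref{eq:derivbeta}:
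\[
\mathcal Q=g\,\Cov_t(A,B)-\sum_i\frac{v_i^2\rho_i}2\Big(\frac{g_{\rho_i}}{(1+\rho_i)^2}-\frac{g_{-\rho_i}}{(1-\rho_i)^2}\Big)
=g\,\Cov_t(A,B)-\sum_i\omega_ie_i\xi_i^2.
\]

The variable $B$ differs from the variable $D$ of Lemma~\ref{lem:var} by a constant. We apply Lemmas~\ref{lem:tilt} and~\ref{lem:var}, use~\eqref{eq:zeta}, and add the vanishing term $\tau\sum_i\omega_i\zeta_i\xi_i$. This gives:
\begin{align*}
\mathcal Q&\ge\sum_i\omega_i\Big(\frac{(\xi_i-\tau)^2}{2(1+r_0)}-\zeta_i(1-\zeta_i)\xi_i^2+\tau\zeta_i\xi_i\Big)\\
&=\sum_i\omega_i\Big(\frac{\big(\xi_i-\tau-(1+r_0)\zeta_i\xi_i\big)^2}{2(1+r_0)}+\frac{1-r_0}2\,\zeta_i^2\xi_i^2\Big)
\ \ge\ \frac{1-r_0}{2(1+r_0)}\sum_i\omega_i\zeta_i\xi_i^2.
\end{align*}
By~\eqref{eq:grad}, we have $\omega_i\zeta_i\xi_i^2=v_i^2\,\partial_i\beta_\alpha/\rho_i$, which ends the proof.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
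We first prove (ii). For $d=1$, it follows from monotonicity. Let $d\ge2$, let $\varepsilon\mapsto x(\varepsilon)$ be an affine parametrization of a non-trivial segment of $(0,r^p)^d$, and set $\rho=x^{1/p}$ and $v=\rd\rho/\rd\varepsilon$. We have $\rd^2\rho_i/\rd\varepsilon^2=-(p-1)v_i^2/\rho_i$. Since $r_0=\|\rho\|_\infty<r$, we also have:
\[
p-1\le\frac{1-r}{2(1+r)}<\frac{1-r_0}{2(1+r_0)}\cdot
\]
By Proposition~\ref{prop:hess}, the function $\varepsilon\mapsto\beta_\alpha(\rho(\varepsilon))$ has a positive second derivative at each of its critical points. Its maximum is thus attained at an endpoint of the segment. This proves quasi-convexity on the open cube, and continuity extends it to the closed cube.

We now prove (i). If $C_0$ or $C_1$ has norm $1$, the right-hand side equals $1$. Otherwise, rank the singular values in decreasing order and set $\bar\rho=(1-\lambda)\rho(C_0)+\lambda\rho(C_1)$. By (ii) with $p=1$, we have $\beta_\alpha(\bar\rho)\le\max(\beta_\alpha(C_0),\beta_\alpha(C_1))$.

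The sum of the $j$ largest singular values is a norm, so $\rho((1-\lambda)C_0+\lambda C_1)$ is weakly majorized by $\bar\rho$. It is therefore coordinate-wise below a convex combination of permutations of $\bar\rho$, see~\cite[Chapters~4, 5 and~9]{moa}. We conclude using that $\beta_\alpha$ is monotone, symmetric and quasi-convex in $\rho$.

Finally, $N$ independent copies of $(X,Y)$ form a Gaussian pair with correlation matrix $\mathrm I_N\otimes C$, which is linear in $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Set $r=\|\rho'\|_\infty$. If $r=0$, then $\ck(\rho')=\{0\}$. If $r=1$, then $\ck(\rho')$ is the unit ball of the operator norm. Otherwise, \eqref{eq:blackwell} and~\eqref{eq:necessary} give:
\[
\ck(\rho')=\bigcap_{\alpha\in(0,1)}\{C\,\colon\,\|C\|\le r\text{ and }\beta_\alpha(C)\le\beta_\alpha(\rho')\}.
\]
This set is compact, and it is convex by Theorem~\ref{thm:convex}~(i). It is invariant under orthogonal multiplications, hence symmetric. It contains the matrices of rank one and norm $r$, which span $\R^{m\times n}$. So it is the unit ball of a norm. The last assertion follows in the same way from Theorem~\ref{thm:convex}~(ii).
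\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By~\cite[Lemma~C.3]{bdds} and~\eqref{eq:polar}, the total variation index of $\rho\in[0,1)^2$ is $\E[b_\rho(\phi)]+O(\|\rho\|_\infty^2)$ as $\rho\to0$.

Take $\rho'=\varepsilon(1+\eta,1-\eta)$. Suppose that the set in the statement is convex. It contains $(\rho')^p$ and its permutation, hence their midpoint. This gives $\varepsilon(c,c)\cz\rho'$, where, as $\eta\to0$:
\[
c=\Big(\frac{(1+\eta)^p+(1-\eta)^p}2\Big)^{1/p}=1+\frac{p-1}2\,\eta^2+o(\eta^2).
\]
On the other hand, $\E[b_{\rho'}(\phi)]=\varepsilon c'$, where $c'=\E\big[\sqrt{1+\eta^2+2\eta\cos2\phi}\,\big]=1+\eta^2/4+o(\eta^2)$. As $p>3/2$, we can fix $\eta\in(0,1)$ such that $c>c'$. For small $\varepsilon$, the total variation index of $\varepsilon(c,c)$ then exceeds that of $\rho'$, a contradiction.
\end{proof}

\section{Proof of the result in Section~\ref{sec:two}}\label{app:two}

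Consider a vector with at least two coordinates, all in $(0,1)$, and fix $t\in\R$. The formula for $\partial_iH$ in~\eqref{eq:grad} holds for every $t$, and can be written as:
\begin{equation}\label{eq:J}
\partial_iH=\iota'(\rho_i)\,J(\rho_i),\quad\text{with}\quad J(x)=\frac{1-x}2\,g_x+\frac{1+x}2\,g_{-x}.
\end{equation}
Thus $J(\rho_i)$ is the increase of $H$ per unit of mutual information placed on the $i$-th coordinate. We shall move information between coordinates without increasing $H$.

\begin{lem}[Cost of a small coordinate]\label{lem:cost}
If $b$ is one of the coordinates and $0<c\le b/2$, then $\iota'(c)J(c)\le6b\,J(b)$.
\end{lem}

\begin{proof}
Let $U$ be a Gamma variable with shape $1/2$ and rate $1$, and let $y>0$. Chebyshev's integral inequality and Jensen's inequality give, respectively:
\begin{align*}
\sqrt\pi\,e^y\,\E\big[e^{-2(y-U)}\mathbf 1_{\{U<y\}}\big]&=\int_0^y\frac{e^{-z}}{\sqrt{y-z}}\,\rd z\le\frac{2(1-e^{-y})}{\sqrt y},\\
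\sqrt\pi\,e^y\,\E\big[e^{-(U-y)}\mathbf 1_{\{U>y\}}\big]&=\int_0^\infty\frac{e^{-2z}}{\sqrt{y+z}}\,\rd z\ge\frac1{2\sqrt{y+1/2}}\cdot
\end{align*}
Since $(1-e^{-y})^2\le\min(1,y)$, the ratio of the first expression to the second is at most $\sqrt{24}<5$. As $b/c\ge2$, the density of $bU+c\mathsf E$ is thus at most $5b/c$ times that of $bU-b\mathsf E$.

By~\eqref{eq:pinsker}, $L$ is the sum of $bU$ and an independent variable, so $c\,g_c\le5b\,g_{-b}$. Comparing the exponential densities also gives $c\,g_{-c}\le b\,g_{-b}$. Therefore:
\[
c\,J(c)\le3b\,g_{-b}\le\frac{6b}{1+b}\,J(b).
\]
We conclude with $\iota'(c)=c/(1-c^2)$ and $(1+b)(1-b^2/4)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We remove the zero coordinates, and assume that $a=\rho_1'=\|\rho'\|_\infty>0$. We use that $\iota(x)\ge x^2/2$, and that $\iota(\lambda x)\le\lambda^2\iota(x)$ for $\lambda\in[0,1]$. Set $c_0=a/32$.

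\smallskip
\textbf{Step 1: creating two equal coordinates.} For $c\in[0,c_0]$, define $b=b(c)$ by $\iota(b)=\iota(a)-12ac$. Since $12ac_0=3a^2/8\le3\iota(a)/4$, we have $\iota(b)\ge\iota(a)/4$. Hence $a/2\le b\le a$ and $c\le b/2$.

Consider the vector $(c,c,b,\rho_2',\rho_3',\dots)$. By~\eqref{eq:J} and Lemma~\ref{lem:cost}, we have for $c>0$ and all $t$:
\[
\frac{\rd H}{\rd c}=2\iota'(c)J(c)-12a\,J(b)\le0.
\]
With $\sigma=(b(c_0),\rho_2',\rho_3',\dots)$, we get:
\[
(c_0,c_0,\sigma)\cz\rho',\qquad\|\sigma\|_\infty\le a\qquad\text{and}\qquad I(\sigma)\ge I(\rho')/4.
\]

\smallskip
\textbf{Step 2: exchanging the other coordinates.} If two coordinates are equal to $c_0$, then by~\eqref{eq:polar} $L$ is the sum of $c_0\Lambda$ and an independent variable. So $\log g$ is $(1/c_0)$-Lipschitz. Since $g_{\pm x}(t)=\E[g(t\mp x\mathsf E)]$, we obtain:
\[
J(x)\ge\frac{g}{1+x/c_0}\ge\frac g{33}\quad\text{for }x\le a,
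\qquad
J(x)\le\frac{g}{1-x/c_0}\le5g\quad\text{for }x\le\frac a{40}\cdot
\]

Let $\rho$ satisfy the hypotheses of~\eqref{eq:sufficient}. For $\varepsilon\in[0,1]$, define $\rho(\varepsilon)$ and $\sigma(\varepsilon)$ by $\iota(\rho_i(\varepsilon))=\varepsilon\,\iota(\rho_i)$ and $\iota(\sigma_j(\varepsilon))=(1-\varepsilon)\,\iota(\sigma_j)$. Along the path $(c_0,c_0,\sigma(\varepsilon),\rho(\varepsilon))$, we have for $\varepsilon\in(0,1)$ and all $t$:
\[
\frac{\rd H}{\rd\varepsilon}\le g\,\Big(5I(\rho)-\frac{I(\sigma)}{33}\Big)\le0.
\]
Hence $\rho\cz(c_0,c_0,\rho)\cz(c_0,c_0,\sigma)\cz\rho'$, which proves~\eqref{eq:sufficient}.

The two inclusions follow from~\eqref{eq:sufficient}, the bound $I(\rho/40)\le I(\rho)/1600$, and~\eqref{eq:necessary}.
\end{proof}

\section{Proof of the result in Section~\ref{sec:rank2}}\label{app:rank2}

We write $I=I(\rho)$ and $I'=I(\rho')$, and we let $L$ and $L'$ be distributed as in~\eqref{eq:polar} for $\rho$ and $\rho'$. We set:
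\[
\Delta(t)=\P(L'>t)-\P(L>t).
\]
Crossings of distribution functions of weighted sums of Gamma variables are studied in~\cite{diaconis}. Here the weights have both signs, and the two sums are shifted by different amounts.

\begin{lem}[Zeros of $\Delta$]\label{lem:zeros}
Assume~\eqref{eq:nested}. The function $\Delta$ is negative near $-\infty$, and positive on $[I,I']$ and near $+\infty$. Counting multiplicities, it has one zero in $(-\infty,I)$ and at most two zeros in $(I',\infty)$.
\end{lem}

\begin{proof}
The signs near $\pm\infty$ follow from~\eqref{eq:polar} and $\rho_1<\rho_1'$. The sign on $[I,I']$ holds because $I$ and $I'$ are the unique medians of $L$ and $L'$.

Set $\delta=I'-I>0$, and let $\mu_\rho$ be the distribution of $1/b_\rho(\phi)$. It is a Dirac mass if $\rho_1=\rho_2$. Otherwise, it has the density:
\[
m_\rho(s)=\frac{2}{\pi s\sqrt{(\rho_1^2s^2-1)(1-\rho_2^2s^2)}}\quad\text{on}\quad(1/\rho_1,1/\rho_2).
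\]
The same formula holds for $\rho'$, with $1/0=\infty$. For $s\ge0$, we set:
\[
N_\pm(s)=\int_{[0,s]}e^{\pm\delta z}\,\mu_{\rho'}(\rd z)-\mu_\rho([0,s]).
\]
By~\eqref{eq:polar} and an integration by parts, we have:
\begin{align*}
\Delta(I-y)&=-\frac y2\int_0^\infty e^{-sy}N_-(s)\,\rd s&&\text{for }y>0,\\
\Delta(I+y)&=\frac y2\int_0^\infty e^{-sy}N_+(s)\,\rd s&&\text{for }y>\delta.
\end{align*}
By Laguerre's rule~\cite[Part~V, Problem~80]{polya}, the number of zeros of a Laplace transform, counted with multiplicities, is at most the number of sign changes of the transformed function. It is thus enough to show that $N_-$ has one sign change, and that $N_+$ has at most two.

Both functions are nonnegative on $[0,1/\rho_1)$ and non-decreasing on $[1/\rho_2,\infty)$, and $N_-$ has a negative limit at infinity. This settles the case $\rho_1=\rho_2$. We now assume that $\rho_1>\rho_2$. On $(1/\rho_1,1/\rho_2)$, we have $m_\rho\ge m_{\rho'}$, so $N_-$ is non-increasing there. It thus has one sign change.

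For $N_+$, consider on $[0,1/\rho_2)$ the function:
\[
k(s)=\frac12\log\frac{1-(\rho_2's)^2}{1-(\rho_2s)^2}-\delta s.
\]
Its power series shows that it is convex. We have $k(0)=0$ and $k'(0)<0$, and $k$ tends to $+\infty$ at $1/\rho_2$. Let $s_0$ be its positive zero, and set $\rho''=(\rho_1',\rho_2)$.

On $[0,s_0]$, the inequality $k\le0$ gives $e^{\delta s}m_{\rho'}\ge m_{\rho''}$. Since $b_{\rho''}\ge b_\rho$, we also have $\mu_{\rho''}([0,s])\ge\mu_\rho([0,s])$. Hence $N_+\ge0$ on $[0,s_1]$, where $s_1=\max(s_0,1/\rho_1)$.

On $(s_1,1/\rho_2)$, the inequality $k\ge0$ gives $e^{\delta s}m_{\rho'}\le m_{\rho''}\le m_\rho$, so $N_+$ is non-increasing there. As it is non-decreasing afterwards, it has at most two sign changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank2}]
We first prove (i). The coordinate-wise inequalities imply $\rho\cz\rho'$. Conversely, assume that $\rho\cz\rho'$. By~\eqref{eq:necessary}, we have $\rho_1\le\rho_1'$ and $I\le I'$. Suppose that $\rho_2>\rho_2'$. Then $I\le I'$ forces $\rho_1<\rho_1'$.

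As in~\cite{mpst}, we can write $H(\rho,t)=\P(L-\mathsf E>t)$, with $\mathsf E$ an independent standard exponential variable. Hence:
\[
I'-I=\int_\R\big(H(\rho',t)-H(\rho,t)\big)\,\rd t.
\]
The integrand is nonnegative, and it is positive for large $t$ because $\rho_1<\rho_1'$. So $I<I'$, and~\eqref{eq:nested} holds. This proves (i).

We now prove (ii). By~\eqref{eq:polar}, we have $\P(L>t)=\Phi_\rho(t)/2$ and $H(\rho,t)=\Psi_\rho(t)/2$ for $t\ge I$, and similarly for $\rho'$. The roots in the statement are thus the zeros of $\Delta$ in $(I',\infty)$. There are at most two of them by Lemma~\ref{lem:zeros}.

Set $\Gamma(t)=e^{-t}\big(H(\rho',t)-H(\rho,t)\big)$. By~\eqref{eq:blackwell}, $\rho\cz\rho'$ means that $\Gamma\ge0$ on $\R$. We have:
\[
e^{-t}H(\rho,t)=\E\big[(e^{-t}-e^{-L})_+\big]=e^{-t}-1+\E\big[(e^{-L}-e^{-t})_+\big].
\]
So $\Gamma$ tends to $0$ at $\pm\infty$, and $\Gamma'(t)=-e^{-t}\Delta(t)$.

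By Lemma~\ref{lem:zeros}, there are two cases. If $\Delta$ has no zero, or a double zero, in $(I',\infty)$, then $\Gamma$ increases and then decreases. It is therefore positive everywhere, in agreement with the statement. Otherwise, $\Delta$ has two simple zeros $t_*<t_{**}$ in $(I',\infty)$. Then $\Gamma$ increases from $0$, decreases until $t_*$, increases until $t_{**}$, and decreases to $0$. It is nonnegative if and only if $\Gamma(t_*)\ge0$, that is, $\Psi_\rho(t_*)\le\Psi_{\rho'}(t_*)$.
\end{proof}

\end{document}
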